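\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PF}{\mathrm{PF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sharpP}{\ensuremath{\#\mathrm{P}}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\park}{park}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Cost-sharing in Parking Games with Deadlines\\ and on Two-way Streets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parking games of Elder, Harris, Kretschmann, and Mart\'inez Mori, the Shapley value of a car equals its expected displacement under a random arrival order, and it can be computed in polynomial time.
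We show that these two quantities have different complexity once cars have deadlines or the street is two-way.
Our main result is an exact algorithm for the Shapley value of assignment games in which each car accepts a connected set of spots in a street network and a match is worth the car's value minus the spot's price.
It runs in polynomial time on every minor-closed class of networks that excludes a star; on every other minor-closed class the problem is \sharpP-hard.
The case of a path covers parking with arbitrary deadlines and unweighted matching games on all convex bipartite graphs, and it gives the Tutte polynomial of every scheduling matroid in polynomial time.
For a two-way street with integer positions, we compute the Shapley value in time polynomial in the length of the street.
In contrast, a car's expected cost under a random arrival order is \sharpP-hard to compute, both with deadlines and on a two-way street with unevenly spaced spots.
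In particular, computing the probabilities of random serial dictatorship is \sharpP-hard for distance preferences on a line.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

Suppose that $n$ cars enter, in turn, a one-way street with spots $1,2,\ldots,n$.
Car $i$ heads for spot $a_i$ and takes the first free spot from there on.
The distance it travels past $a_i$ is its \emph{displacement}, and $(a_1,\ldots,a_n)$ is a \emph{parking function} if every car finds a spot \citep{konheim1966,yan2015}.

\citet{elder2024} turned this process into a cooperative game, in which a coalition of cars pays its total displacement, and computed the Shapley value of the game in polynomial time.
Their algorithm rests on the fact that total displacement does not depend on the arrival order.
Because of this, the Shapley value of a car is its expected displacement when the cars arrive in a uniformly random order.
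That expectation can be found by conditioning on the block of occupied spots that the car runs into.

In this paper, we study two basic variants in which the arrival order matters.
In the first, car $i$ has a \emph{deadline} $b_i$, the last spot it will accept, as in the interval parking functions of \citet{colaric2021}; a car that does not park pays a penalty.
Equivalently, the cars are unit jobs with release times and deadlines.
In the second, the street is two-way and each car takes the nearest free spot.

For instance, let two cars prefer spot $1$, with deadlines $b_1=1$ and $b_2=2$ and a penalty of $3$.
Together they can park at a total cost of $1$, and the Shapley value charges $1/2$ to each.
But if car $2$ arrives first, it takes the only spot that car $1$ can use.
The expected costs under a random arrival order are therefore $3/2$ and $1/2$.
So the quantity computed by \citet{elder2024} has two different extensions.
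Which of them can still be computed efficiently?

\subsection{Summary of Results}

The Shapley value can be, whereas the expected cost is \sharpP-hard.

Our main result (Theorem~\ref{theorem: main}) holds on any street network $H$.
Each car accepts a connected set of spots, and a match is worth the value of the car minus the price of the spot.
The players are the cars, or both the cars and the spots as in \citet{shapleyshubik1971}.
We compute the Shapley value exactly, in time polynomial in the input size and in the number of connected vertex sets of $H$.
On a path this is polynomial time.
It covers parking with arbitrary deadlines and penalties, and unweighted matching games on all \emph{convex bipartite graphs} \citep{glover1967}.
We also determine how far the result extends.
On a minor-closed class of networks, the problem is solvable in polynomial time if the class excludes a star, and is \sharpP-hard otherwise (Corollary~\ref{corollary: dichotomy}).

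The Shapley value of general matching games is \sharpP-hard \citep{azizkeijzer2014}.
The tractable cases known to us are graphs of maximum degree two and graphs with boundedly many clique or coclique modules \citep{azizkeijzer2014}, trees \citep[a result of Bousquet; see][]{benedek2023}, and allocation games of bounded treewidth \citep{greco2015}.
Convex bipartite graphs have unbounded treewidth and clique-width \citep{brandstadt2003}.
Moreover, the obvious dynamic program along the street remembers the deadlines of all waiting cars, and so has exponentially many states.
We avoid this with an inclusion--exclusion identity in which some spot always acts as a null player (Lemma~\ref{lemma: null}).

The same algorithm computes, in polynomial time, the Tutte polynomial of every \emph{scheduling matroid}, whose independent sets are the feasible sets of unit jobs with release times and deadlines (Corollary~\ref{corollary: tutte}).
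The corollary also extends the algorithms for lattice path matroids \citep{bonin2003} and multi-path matroids \citep{bonin2007}, which are presented by intervals none of which contains another.
For general transversal matroids the problem is \sharpP-hard \citep{colbourn1995}.
Thus the sets of cars that can park are easy to count, although the ways to park them are \sharpP-hard to count \citep[Corollary~1.2]{liu2026}.

A separate and simpler argument computes the Shapley value on a two-way street in time polynomial in the length of the street (Theorem~\ref{theorem: two-way}).

Finally, we show that the expected cost of a car under a random arrival order is \sharpP-hard, both with deadlines (Theorem~\ref{theorem: rsd deadlines}) and on a two-way street with unevenly spaced spots (Theorem~\ref{theorem: rsd line}).
Parking in a random order is an instance of \emph{random serial dictatorship}.
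Its probabilities are known to be \sharpP-hard for unrestricted preferences \citep{aziz2013,saban2015}, as is its expected cost in general metric spaces \citep{caragiannis2024}.
Theorem~\ref{theorem: rsd line} shows that the probabilities remain hard on a line, where preferences are both single-peaked and single-crossing.

\subsection{Organization}

Section~\ref{sec: background} defines the games and recalls the facts we use.
Section~\ref{sec: shapley} gives the algorithms, and Section~\ref{sec: hardness} the hardness results.
Section~\ref{sec: conclusion} lists some open questions.

\section{Background}
\label{sec: background}

\subsection*{Notation}

We write $[a,b]=\{a,a+1,\ldots,b\}$, $[n]=[1,n]$, and $\mathbb{N}_0=\{0,1,2,\ldots\}$.
The symmetric group on $[n]$ is $\mathfrak{S}_n$.
A vertex set of a graph is \emph{connected} if it is nonempty and induces a connected subgraph.
In every input, the cars and the positions on the street are listed one by one, so the length of the street counts toward the input size.
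All other numbers are rationals written in binary.
Hardness refers to polynomial-time Turing reductions.

\subsection{Parking Games}
\label{sec: parking games}

Let $\PF_n$ be the set of parking functions of length $n$.
We use the following standard facts \citep{yan2015}.
A tuple $(a_1,\ldots,a_n)\in[n]^n$ lies in $\PF_n$ if and only if the intervals $[a_i,n]$ have distinct representatives, so $\PF_n$ is closed under rearrangement.
The total displacement of a parking function is $\binom{n+1}{2}-\sum_i a_i$, and it is zero exactly for permutations.

\begin{definition}[Parking Game with Deadlines]
\label{definition: deadlines}
The spots are $1,\ldots,m$.
Car $i\in[n]$ has a nonempty window $[a_i,b_i]\subseteq[m]$ and a penalty $\pi_i$.
A coalition $S\subseteq[n]$ may assign any of its cars to distinct spots in their windows.
Car $i$ pays $j-a_i$ if it is assigned to spot $j$, and $\pi_i$ if it is not assigned.
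The cost $c(S)$ is the least possible total payment.

Under the \emph{first-come rule}, an arriving car takes the first free spot in its window.
If there is none, it leaves and pays its penalty.
\end{definition}

\begin{remark}
If $(a_1,\ldots,a_n)\in\PF_n$, $m=b_i=n$, and $\pi_i=n+1-a_i$, this is the game of \citet{elder2024}.
Indeed, the total payment of $S$ is then $\sum_{i\in S}\pi_i-\sum_{t=1}^n N_t$, where $N_t$ is the number of cars assigned to spots in $[t]$.
Under the first-come rule all cars park.
Let $s$ be the last spot in $[t]$ that this rule leaves empty, with $s=0$ if there is none.
The rule achieves $N_t=|\{i\in S:a_i\le s\}|+t-s$, and no assignment achieves more.
\end{remark}

\begin{definition}[Two-way Parking Game]
\label{definition: two-way}
The spots form a set $P\subseteq[m]$ with $|P|\ge n$, and car $i\in[n]$ has a destination $a_i\in[m]$.
Its displacement at spot $j$ is $|j-a_i|$.
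The cost $c(S)$ is the least total displacement over all assignments of the cars of $S$ to distinct spots.

Under the \emph{first-come rule}, an arriving car takes the free spot nearest to its destination.
(Ties will not occur where we use this rule.)
\end{definition}

Parking with deadlines is a special case of the following model.

\begin{definition}[Parking Market]
\label{definition: market}
The spots are the vertices of a graph $H$, the \emph{street network}, with vertex set $V$ and $|V|=m$.
Car $i\in[n]$ has a connected \emph{window} $I_i\subseteq V$ and a value $w_i$, and spot $j$ has a price $u_j$.
For a set $X$ of cars and a set $Y$ of spots, consider the matchings between $X$ and $Y$ that use only pairs $(i,j)$ with $j\in I_i$.
Let $\nu(X,Y)$ be the largest size of such a matching, and let $v(X,Y)$ be the largest sum of $w_i-u_j$ over the pairs of such a matching.

The \emph{car game} is $X\mapsto v(X,V)$.
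The \emph{assignment game}, whose players are the cars and the spots, is $X\sqcup Y\mapsto v(X,Y)$.
\end{definition}

Take $H$ to be the path on $[m]$, with $w_i=\pi_i+a_i$ and $u_j=j$.
The game of Definition~\ref{definition: deadlines} is then
\begin{equation}
\label{eq: cost and value}
    c(S)=\sum_{i\in S}\pi_i-v(S,V).
\end{equation}
Taking instead $w_i=1$ and $u_j=0$ on a path, the assignment games are the unweighted matching games on convex bipartite graphs, up to isolated vertices, which are null players.

\subsection{Shapley Value}
\label{sec: shapley value}

The \emph{Shapley value} $\phi_i(f)$ of player $i$ in a game $f$ is the expectation of $f(S\cup\{i\})-f(S)$, where $S$ is the set of players before $i$ in a uniformly random order \citep{shapley1953}.
Generate the order from independent uniform arrival times in $[0,1]$, and condition on the arrival time of $i$.
This gives the formula of \citet{owen1972},
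\begin{equation}
\label{eq: owen}
    \phi_i(f)=\int_0^1 \E\bigl[f(S_p\cup\{i\})-f(S_p)\bigr]\,dp,
\end{equation}
where $S_p$ contains each player other than $i$ independently with probability $p$.

The integrand is a polynomial in $p$ of degree less than the number of players, so it can be found by interpolation.
Hence, to compute the Shapley value, it suffices to compute $\E f(S)$ when the players belong to $S$ independently with given rational probabilities.

\section{Computing the Shapley Value}
\label{sec: shapley}

In Sections~\ref{sec: thresholds}--\ref{sec: algorithm} we fix a parking market.
Let $\kappa$ be the number of connected vertex sets of $H$.

\subsection{Values, Prices, and Matchings}
\label{sec: thresholds}

We first remove the values and prices by a standard threshold argument.

\begin{lemma}
\label{lemma: threshold}
For $\theta\in\mathbb{R}$, let $X_\theta=\{i\in X:w_i>\theta\}$ and $Y_\theta=\{j\in Y:u_j\le\theta\}$.
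Then
\begin{equation*}
    v(X,Y)=\int_{\mathbb{R}}\nu(X_\theta,Y_\theta)\,d\theta.
\end{equation*}
\end{lemma}
\begin{proof}
In any matching, at most $\nu(X_\theta,Y_\theta)$ pairs satisfy $u_j\le\theta<w_i$.
Integrating over $\theta$ shows that $v(X,Y)$ is at most the integral.

Conversely, by linear programming duality for bipartite matching, there are $y_i\ge0$ for $i\in X$ and $z_j\ge0$ for $j\in Y$, with total $v(X,Y)$, such that $y_i+z_j\ge w_i-u_j$ whenever $j\in I_i$.
Let
\begin{equation*}
    C_\theta=\{i\in X:w_i-y_i\le\theta<w_i\}\sqcup\{j\in Y:u_j\le\theta<u_j+z_j\}.
\end{equation*}
An allowed pair in $X_\theta\times Y_\theta$ that missed $C_\theta$ would satisfy $u_j+z_j\le\theta<w_i-y_i$, which is impossible.
So $\nu(X_\theta,Y_\theta)\le|C_\theta|$, and the integral of $|C_\theta|$ is $v(X,Y)$.
\end{proof}

\subsection{Overload and Null Spots}
\label{sec: null}

Fix $X$ and $Y$.
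For $U,W\subseteq V$, define the \emph{overload} and the \emph{deficiency} by
\begin{equation*}
    e(U)=|\{i\in X:I_i\subseteq U\}|-|Y\cap U|
    \qquad\text{and}\qquad
    \delta(W)=\max_{U\subseteq W}e(U).
\end{equation*}
The defect form of Hall's theorem \citep{ore1955} states that
\begin{equation}
\label{eq: hall}
    \nu(X,Y)=|X|-\delta(V).
\end{equation}
Each indicator $U\mapsto\mathbf{1}[I_i\subseteq U]$ is supermodular and $U\mapsto|Y\cap U|$ is modular.
Therefore
\begin{equation}
\label{eq: supermodular}
    e(U\cap U')+e(U\cup U')\ge e(U)+e(U').
\end{equation}

The deficiency of $W$ is the maximum of $e(W)$ and the deficiencies of the proper subsets of $W$.
When $X$ and $Y$ are random, its distribution therefore seems to depend on the joint distribution of all these quantities.
The next identity shows that we only ever need two of them at a time.

\begin{lemma}
\label{lemma: null}
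Let $\eta$ be an indeterminate.
For every nonempty $W\subseteq V$,
\begin{equation}
\label{eq: null}
    \sum_{T\subseteq W}(-1)^{|T|}\,\eta^{\max\{\delta(T),\,e(W)\}}=0.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to find a spot $j\in W$ that is a null player of the function $T\mapsto\max\{\delta(T),e(W)\}$.
The terms of $T$ and $T\cup\{j\}$ then cancel for every $T\subseteq W\setminus\{j\}$.

If $e(W)=\delta(W)$, the function is constant and any $j$ will do.
Otherwise, choose $M\subseteq W$ with $e(M)=\delta(W)$, and note that $M\ne W$.
For every $U\subseteq W$, Equation~\eqref{eq: supermodular} gives
\begin{equation*}
    e(U\cap M)\ge e(U)+e(M)-e(U\cup M)\ge e(U).
\end{equation*}
Hence $\delta(T)=\delta(T\cap M)$ for all $T\subseteq W$, and any $j\in W\setminus M$ will do.
\end{proof}

\subsection{The Algorithm}
\label{sec: algorithm}

Now let car $i$ belong to $X$ with probability $p_i$ and spot $j$ belong to $Y$ with probability $q_j$, all independently.
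For $W\subseteq V$, define the Laurent polynomials
\begin{align*}
    R_W&=\E\bigl[\xi^{e(W)}\eta^{\delta(W)}\bigr],\\
    G_W&=\E\bigl[\xi^{e(W)}\bigr]=\prod_{i:\,I_i\subseteq W}(1-p_i+p_i\xi)\prod_{j\in W}(1-q_j+q_j\xi^{-1}).
\end{align*}

We compute $R_W$ by a recursion over connected sets.
\citet{bjorklund2008} use a recursion of this kind for the Tutte polynomial of a graph.
Related ideas are the sums over nested families of connected sets in \citet{postnikov2009}, and the computation of Tutte polynomials from cyclic flats in \citet{eberhardt2014}.
Our matroids can have exponentially many cyclic flats, even on a path.

\begin{lemma}
\label{lemma: dynamic}
Given rational $p_i$ and $q_j$, one can compute $R_V$ in time $\kappa^2$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Define the rational functions
\begin{equation*}
    Q_W=\frac{R_W}{G_W},\qquad
    D'_W=\sum_{T\subsetneq W}(-1)^{|T|}Q_T,\qquad
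    D_W=D'_W+(-1)^{|W|}Q_W.
\end{equation*}
In particular, $Q_\emptyset=D_\emptyset=1$.
We establish three facts about them.

First, let $C_1,\ldots,C_k$ be the components of the subgraph induced by $W$.
Windows are connected, so a window contained in $W$ lies in exactly one $C_l$.
Thus $e(U)=\sum_l e(U\cap C_l)$ for all $U\subseteq W$, and so $\delta(W)=\sum_l\delta(C_l)$.
The pairs $(e(C_l),\delta(C_l))$ depend on disjoint sets of cars and spots, so they are independent.
It follows that $R$, $G$, and $Q$ are multiplicative over components.
Expanding the product $\prod_l D_{C_l}$ shows that $D$ is multiplicative as well.

Second, let $W$ be connected and fix $j\in W$.
For $C\subseteq V$, let $\overline{C}$ consist of $C$ and its neighbors in $H$.
A set $T\subsetneq W$ that contains $j$ is the union of its component $C\ni j$ and an arbitrary subset of $W\setminus\overline{C}$.
Therefore
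\begin{equation}
\label{eq: first recursion}
    D'_W=D_{W\setminus\{j\}}+\sum_{\substack{j\in C\subsetneq W\\ C\text{ connected}}}(-1)^{|C|}\,Q_C\,D_{W\setminus\overline{C}}.
\end{equation}

Third, let $T\subseteq W$.
The pair $(e(T),\delta(T))$ depends only on the spots in $T$ and the cars with windows in $T$.
The difference $e(W)-e(T)$ depends only on other spots and cars.
Hence
\begin{equation}
\label{eq: joint}
    \E\bigl[\xi^{e(W)}\eta^{\delta(T)}\bigr]=R_T\,\frac{G_W}{G_T}=G_WQ_T.
\end{equation}
Let $\mathcal{M}$ be the linear map that sends $\xi^a\eta^b$ to $\xi^a\eta^{\max\{a,b\}}$.
Multiply Equation~\eqref{eq: null} by $\xi^{e(W)}$ and take expectations.
Since $\delta(W)\ge e(W)$, the term $T=W$ becomes $(-1)^{|W|}R_W$.
By Equation~\eqref{eq: joint}, the other terms add up to $\mathcal{M}(G_WD'_W)$.
So, for nonempty $W$,
\begin{equation}
\label{eq: second recursion}
    R_W=(-1)^{|W|+1}\,\mathcal{M}(G_WD'_W).
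\end{equation}

The algorithm lists the connected sets by increasing size, obtaining each from a smaller one by adding a neighbor.
For each connected $W$, it computes $G_WD'_W$ from Equation~\eqref{eq: first recursion} and then $R_W$ from Equation~\eqref{eq: second recursion}.
It stores $R_W$ and $G_WD_W=G_WD'_W+(-1)^{|W|}R_W$.
At the end, it multiplies the polynomials $R_C$ over the components $C$ of $H$.

No division is needed.
By multiplicativity, $G_W$ times a term of Equation~\eqref{eq: first recursion} is, up to sign, a product of two kinds of factors.
These are stored polynomials of pairwise disjoint, smaller connected sets, and the linear factors of $G_W$ that belong to none of those sets.
There are at most $\kappa^2$ terms in all.

In each stored polynomial and each partial product, the exponents of $\xi$ lie in $[-m,n]$ and those of $\eta$ lie in $[0,n]$.
By Equation~\eqref{eq: joint}, each of these polynomials is a signed sum of at most $2^m$ probability generating functions.
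Its coefficients therefore have absolute value at most $2^m$, and their denominators divide the product of the denominators of the $p_i$ and $q_j$.
So each term takes polynomial time.
\end{proof}

\begin{example}
Let $H$ be the path on $V=\{1,2\}$, let the windows be $\{1\}$, $\{1\}$, and $\{1,2\}$, and take $p_i=1/2$ and $q_j=1$.
Equation~\eqref{eq: second recursion} gives $R_{\{1\}}=\mathcal{M}(G_{\{1\}})=(\xi^{-1}+2+\xi\eta)/4$ and $Q_{\{2\}}=1$.
Hence $D'_V=-Q_{\{1\}}$ and
\begin{equation*}
    R_V=\mathcal{M}\left(\frac{1+\xi}{2\xi}\,R_{\{1\}}\right)=\frac{\xi^{-2}+3\xi^{-1}+2+\eta+\xi\eta}{8}.
\end{equation*}
The terms without $\eta$ count the sets of cars that can park: the empty set, three single cars, and two pairs.
\end{example}

We can now prove the main theorem.

\begin{theorem}
\label{theorem: main}
The Shapley values of the car game and of the assignment game of a parking market can be computed exactly in time $\kappa^2$ times a polynomial in the input size.
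In particular, the Shapley value can be computed in polynomial time for parking games with deadlines, and for unweighted matching games on convex bipartite graphs.
\end{theorem}
\begin{proof}
By Section~\ref{sec: shapley value}, it suffices to compute $\E\,v(X,Y)$ for given $p_i$ and $q_j$.
For the car game we take all $q_j=1$.

By Lemma~\ref{lemma: threshold}, this expectation is the integral of $\E\,\nu(X_\theta,Y_\theta)$.
The integrand is a step function with bounded support and at most $n+m$ breakpoints.
To evaluate it at $\theta$, reset $p_i$ to $0$ whenever $w_i\le\theta$, and reset $q_j$ to $0$ whenever $u_j>\theta$.
By Equation~\eqref{eq: hall}, the value is then $\sum_i p_i-\E\,\delta(V)$.
This can be read from $R_V$, which Lemma~\ref{lemma: dynamic} computes.

A path has $\kappa=\binom{m+1}{2}$.
By Equation~\eqref{eq: cost and value}, the Shapley value of car $i$ in a parking game with deadlines is $\pi_i$ minus its Shapley value in the car game.
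\end{proof}

The windows define two transversal matroids, with rank functions $X\mapsto\nu(X,V)$ on the cars and $Y\mapsto\nu([n],Y)$ on the spots.
When $H$ is a path, the first is a scheduling matroid.

\begin{corollary}
\label{corollary: tutte}
The Tutte polynomials of both matroids can be computed in time $\kappa^2$ times a polynomial in $n+m$.
This is polynomial time when the windows are arbitrary intervals of a path or arbitrary arcs of a cycle.
\end{corollary}
\begin{proof}
The Tutte polynomial is determined by the number of subsets of each size and rank.
For the cars, take $p_i=1/2$ and $q_j=1$.
Then $X$ has size $e(V)+m$ and rank $e(V)+m-\delta(V)$, so these numbers are the coefficients of $2^nR_V$.
For the spots, take $p_i=1$ and $q_j=1/2$.
Then $Y$ has size $n-e(V)$ and rank $n-\delta(V)$, and we use $2^mR_V$.
Paths and cycles have $\kappa\le m^2$.
\end{proof}

\begin{remark}
Unlike lattice path matroids, scheduling matroids need not be positroids.
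Take five spots and six cars for each interval, and let $F_{st}$ be the set of cars with windows inside $[s,t]$.
For $[s,t]\ne[1,5]$, this is a flat whose restriction and contraction are both connected, so it defines a facet of the base polytope \citep{feichtner2005}.
In a positroid, all these sets would be arcs of one cyclic order \citep[Theorem~2.1]{lam2020}.
Then $A=F_{23}\cup F_{34}$ would be an arc.
The disjoint arcs $F_{12}$ and $F_{45}$ each meet both $A$ and its complement, so they would contain the two elements adjacent to $A$.
Neither element lies in $F_{24}$, yet $F_{24}$ would be an arc properly containing $A$.
\end{remark}

\subsection{Two-way Streets}
\label{sec: two-way}

Distance on a two-way street is not a difference of a value and a price, so Theorem~\ref{theorem: main} does not apply.
We use instead the level-set decomposition familiar from $\ell_1$ isotonic regression.

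\begin{theorem}
\label{theorem: two-way}
The Shapley value of a two-way parking game can be computed in time polynomial in the street length $m$.
\end{theorem}
\begin{proof}
Fix a coalition $S$.
For $0\le t\le m$, let $\Delta(t)=|P\cap[t]|-|\{i\in S:a_i\le t\}|$, and let $k=\Delta(m)\ge0$.
We claim that
\begin{equation}
\label{eq: isotonic}
    c(S)=\min_g\sum_{t=1}^m|\Delta(t)-g(t)|,
\end{equation}
where $g$ ranges over the integer sequences $0=g(0)\le g(1)\le\cdots\le g(m)=k$.

Given an assignment, let $g(t)$ count the unused spots in $[t]$.
At least $|\Delta(t)-g(t)|$ cars have their destination and their spot on opposite sides of $t+1/2$, which proves one inequality.
Given $g$, add $g(t)-g(t-1)$ fictitious cars with destination $t$, for each $t$.
There are now $|P|$ cars, and matching them to the spots in sorted order costs exactly $\sum_t|\Delta(t)-g(t)|$.
Deleting the fictitious cars proves the other inequality.

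Next, write $|\Delta(t)-g(t)|=\sum_{h\in\mathbb{Z}}\bigl|\mathbf{1}[\Delta(t)\ge h]-\mathbf{1}[g(t)\ge h]\bigr|$.
The levels $h\le0$ and $h>k$ do not depend on $g$.
Choosing $g$ amounts to choosing the times $1\le\tau_1\le\cdots\le\tau_k\le m$, where $\tau_h$ is the first $t$ with $g(t)\ge h$.
Level $h\in[k]$ then contributes $f_h(\tau_h)$, where
\begin{equation*}
    f_h(\tau)=|\{t\in[\tau-1]:\Delta(t)\ge h\}|+|\{t\in[\tau,m]:\Delta(t)<h\}|.
\end{equation*}
The difference $f_{h+1}(\tau)-f_h(\tau)$ is nonincreasing in $\tau$, so the smallest minimizer of $f_h$ is nondecreasing in $h$.
The levels can therefore be minimized separately, and
\begin{equation}
\label{eq: levels}
    c(S)=\sum_{h=1}^{m}\mathbf{1}[h\le k]\min_{\tau\in[m]}f_h(\tau)+\sum_{t=1}^m\bigl(\max\{0,-\Delta(t)\}+\max\{0,\Delta(t)-k\}\bigr).
\end{equation}

Now let the cars belong to $S$ independently, so that $\Delta$ has independent increments.
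The distributions of $\Delta(t)$ and $\Delta(t)-\Delta(m)$ are found by convolution, and they give the expectation of the second sum.
For the first sum, fix $h$, put $A_0=B_0=0$, and let
\begin{equation*}
    A_t=A_{t-1}+\mathbf{1}[\Delta(t)\ge h],\qquad
    B_t=\min\{A_{t-1},B_{t-1}\}+\mathbf{1}[\Delta(t)<h].
\end{equation*}
Then $B_m=\min_\tau f_h(\tau)$.
The triples $(\Delta(t),A_t,B_t)$ form a Markov chain with $O(m^3)$ states, so the joint distribution of $k$ and $B_m$ can be computed in polynomial time.
This gives $\E\,c(S)$, which suffices by Section~\ref{sec: shapley value}.
\end{proof}

\section{Hardness}
\label{sec: hardness}

\subsection{Negative Multiplicities}
\label{sec: negative}

Each of our reductions produces a count that is a polynomial in the numbers of cars or spots of various types.
The polynomial simplifies when some of these numbers are negative.
We reach such points by computing modulo small primes, a device also used by \citet{valiant1979} and \citet{brightwell1991}.

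\begin{lemma}
\label{lemma: negative}
For each $n$, let $Z$ be a polynomial of degree at most $d$ in $s$ variables that takes integer values on $\mathbb{N}_0^s$, where $s$ and $d$ are polynomially bounded in $n$.
Suppose that an oracle algorithm computes $Z(x)$ for $x\in\mathbb{N}_0^s$ in time polynomial in $n+\sum_i x_i$.
Then, with the same oracle, $Z(x)$ can be computed for $x\in\mathbb{Z}^s$ in time polynomial in $n$ and the binary length of $x$.
\end{lemma}
\begin{proof}
Write $Z(x)=\sum_k c_k\prod_i\binom{x_i}{k_i}$, over the at most $(s+1)^d$ vectors $k\in\mathbb{N}_0^s$ with sum at most $d$.
Each $c_k$ is a finite difference of $Z$ at $0$.
It is thus a signed sum of at most $2^d$ values of $Z$ at points of $\mathbb{N}_0^s$ with coordinate sum at most $d$.
These values are output in polynomial time, so $c_k$ is an integer of polynomial length.
Hence $|Z(x)|<2^L$ for some $L$ that is polynomial in $n$ and the length of $x$.

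For a prime $r>d$, the expansion shows that $Z(x)\bmod r$ depends only on $x\bmod r$.
So we can find this residue from a point with coordinates in $[0,r-1]$.
The first $L+1$ primes above $d$ have polynomial magnitude, and the Chinese remainder theorem recovers $Z(x)$ from the corresponding residues.
\end{proof}

We will substitute for the variables of $Z$ integer polynomials, of polynomial degree and length, in one or two indeterminates.
By Lemma~\ref{lemma: negative} and interpolation, all coefficients of the result can then be computed.

Two of the reductions start from the following variant of the permanent.
For an $n\times n$ integer matrix $M$, let
\begin{equation*}
    \park(M)=\sum_{(a_1,\ldots,a_n)\in\PF_n}\ \prod_{i=1}^nM_{i,a_i}.
\end{equation*}

\begin{lemma}
\label{lemma: park}
Computing $\park(M)$ is \sharpP-hard.
\end{lemma}
\begin{proof}
Let $A$ be a $0$--$1$ matrix and put $M_{ij}=z^jA_{ij}$.
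The coefficient of $z^{n(n+1)/2}$ in $\park(M)$ collects the parking functions of total displacement zero, which are the permutations.
It therefore equals $\per(A)$, which is \sharpP-hard to compute \citep{valiant1979}.
The coefficient can be found by interpolation in $z$.
\end{proof}

We also use the fact that a polynomial $F$ of degree at most $N$ can be recovered in polynomial time from its \emph{moments} $\int_0^1p^tF(p)\,dp$, $0\le t\le N$.
This holds because the Hilbert matrix is invertible.
\citet{azizkeijzer2014} use a similar linear system.

\subsection{Merging Streets}
\label{sec: merging}

We first show that the Shapley value becomes hard when many one-way streets merge.

\begin{theorem}
\label{theorem: tree}
Computing the Shapley value of the car game is \sharpP-hard, even if all $w_i=1$ and all $u_j=0$, in each of the following cases:
\begin{enumerate}
    \item $H$ is a rooted tree and every window is a path directed toward the root;
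    \item $H$ is a star.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be an $n\times n$ integer matrix.
Take a main street $1,2,\ldots,n+t$, rooted at its last spot, and side spots $\ell_1,\ldots,\ell_n$ adjacent to spot $1$.
For $i,j\in[n]$, there are $K_{i0}$ \emph{local} cars with window $\{\ell_i\}$, and $K_{ij}$ \emph{through} cars with window $\{\ell_i\}\cup[n+1-j]$.
Let $N$ be the total number of these cars.
Add $t$ \emph{pinned} cars with windows $\{n+1\},\ldots,\{n+t\}$, and one \emph{probe} with window $[n+t]$.

Every window is a path directed toward the root.
Every window also is a singleton or contains spot $1$, so it is connected in the star with center $1$ on the same spots.
The construction thus serves for both cases.

Call a set of local and through cars \emph{blocking} if every maximum matching of it covers $[n]$, and let $Z_r$ count the blocking sets of size $r$.
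The marginal contribution of the probe is $0$ if all pinned cars precede it and the other cars before it form a blocking set.
Otherwise it is $1$.
By Equation~\eqref{eq: owen},
\begin{equation*}
    1-\phi_{\mathrm{probe}}=\int_0^1p^t\sum_{r=0}^NZ_r\,p^r(1-p)^{N-r}\,dp.
\end{equation*}
Taking $t=0,\ldots,N$, we recover every $Z_r$ from these moments.
Each $Z_r$ is a sum of products $\prod\binom{K_{ij}}{k_{ij}}$ with $\sum k_{ij}=r$.
So Lemma~\ref{lemma: negative} applies to $Z_n,\ldots,Z_{2n}$.

A blocking set contains at least $n$ through cars.
If it contains exactly $n$, they must be matchable onto $[n]$, which means that their indices $j$ form a parking function.
The set must also contain a local car at the side spot of each of them.
Otherwise that through car could move to its side spot and free a spot of $[n]$.
Conversely, these two conditions give a matching that covers the union of all windows in the set, so the set is blocking.

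Let $c_l$ count the $n$-sets of through cars that are matchable onto $[n]$ and involve exactly $l$ side spots; it too is a polynomial in $K$.
Substitute $K_{i0}=y$ and $K_{ij}=M_{ij}$ for $i,j\in[n]$.
Only sets with $k$ local cars and $n$ through cars contribute to the coefficient of $y^k$ in $Z_{n+k}$.
Since $\prod_i\binom{y}{k_{i0}}$ has leading coefficient $1/\prod_ik_{i0}!$, we get
\begin{equation*}
    [y^k]\,Z_{n+k}=\sum_{l=0}^nc_l\cdot[x^k]\,(e^x-1)^le^{(n-l)x}\qquad(0\le k\le n),
\end{equation*}
where brackets extract coefficients.
This system is triangular with ones on the diagonal.
It therefore determines $c_n=\park(M)$, and Lemma~\ref{lemma: park} completes the proof.
\end{proof}

\begin{corollary}
\label{corollary: dichotomy}
Let $\mathcal{H}$ be a minor-closed class of graphs.
The Shapley value of car games on street networks in $\mathcal{H}$ can be computed in polynomial time if $\mathcal{H}$ excludes some star, and is \sharpP-hard otherwise.
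\end{corollary}
\begin{proof}
Suppose that $\mathcal{H}$ excludes the star with $k$ leaves, and let $C$ be a connected set of some $H\in\mathcal{H}$.
Contracting $C$ shows that it has fewer than $k$ neighbors outside itself.
The set $C$ is determined by these neighbors and one of its own vertices.
So $\kappa\le m(m+1)^{k-1}$, and Theorem~\ref{theorem: main} applies.
If $\mathcal{H}$ contains every star, Theorem~\ref{theorem: tree} applies.
\end{proof}

\subsection{Random Arrival with Deadlines}
\label{sec: rsd deadlines}

We return to a single one-way street, where the Shapley value is computable in polynomial time.

\begin{theorem}
\label{theorem: rsd deadlines}
In a parking game with deadlines, let the cars arrive in a uniformly random order and follow the first-come rule.
It is \sharpP-hard to compute the probability that a given car leaves, and \sharpP-hard to compute its expected payment.
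\end{theorem}
\begin{proof}
Raising a car's penalty by one raises its expected payment by the probability that it leaves.
So it suffices to prove the first claim.

Let $M$ be an $n\times n$ integer matrix and let $k=2n+1$.
For $1\le a\le b\le k$, take $K_{ab}$ cars with window $[a,b]$, and let $N$ be their total number.
Let $Z_r$ count the sequences of $r$ distinct cars that fill all of $[k]$ when they arrive in that order.
Then $Z_r=0$ for $r<k$, and we write $Z=Z_k$.

Add $t$ cars with windows $\{k+1\},\ldots,\{k+t\}$, and a probe with window $[k+t]$.
Using independent uniform arrival times, the probability that the probe leaves is
\begin{equation*}
    \int_0^1p^t\sum_{r=k}^N\frac{Z_r}{r!}\,p^r(1-p)^{N-r}\,dp.
\end{equation*}
These moments determine $Z$.
It remains to obtain $\park(M)$ from $Z$.

A \emph{history} is an order in which the $k$ spots are filled.
Given a history, let $s_j$ be the least $s\in[j]$ such that all of $s,\ldots,j-1$ are filled before $j$.
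A sequence of $k$ cars produces this history if and only if, for each $j$, the car whose turn it is to fill $j$ has a window $[a,b]$ with $s_j\le a\le j\le b$.

For $a\le j$, put $T(a,j)=\sum_{b\ge j}K_{ab}$.
The number of cars that meet the condition for every $j$ in a nonempty set $B\subseteq[k]$ is
\begin{equation*}
    \omega(B)=\sum_{a=\max_{j\in B}s_j}^{\min B}T(a,\max B),
\end{equation*}
where an empty sum is zero.
The cars in the sequence must be distinct.
M\"obius inversion over the set partitions $\mathcal{P}$ of $[k]$ therefore gives
\begin{equation}
\label{eq: partitions}
    Z=\sum_{\text{histories}}\ \sum_{\mathcal{P}}\ \prod_{B\in\mathcal{P}}(-1)^{|B|-1}(|B|-1)!\;\omega(B).
\end{equation}
In particular, $Z$ is a polynomial of degree at most $k$, and Lemma~\ref{lemma: negative} applies.
The change of variables from $K$ to $T$ is invertible over the integers, so we may choose $T$ freely.

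Call the spots $1,\ldots,n$ \emph{early}, the spot $g=n+1$ the \emph{gate}, and the spots $g+1,\ldots,g+n$ \emph{late}.
For $a,l\in[n]$, set
\begin{equation*}
    T(1,g)=y,\qquad T(a,g+l)=xM_{la},\qquad T(g,g+l)=-x\sum_{a'=1}^nM_{la'},
\end{equation*}
and set all other values of $T$ to zero.
We determine the terms of Equation~\eqref{eq: partitions} that contribute to the coefficient of $x^ny$.
\begin{enumerate}
    \item
    The weight $\omega(B)$ is zero if $\max B$ is early.
    It is an integer multiple of $y$ if $\max B=g$, and an integer multiple of $x$ if $\max B$ is late.
    So there are $n+1$ blocks, whose maxima are the gate and the $n$ late spots.
    \item
    The block of the gate has nonzero weight only if $s_g=1$.
    So all early spots are filled before the gate.
    \item
    Let $j$ be late.
    If $s_j>g$, then every block containing $j$ has weight zero.
    So $s_j\le g$, and then $s_j=1$ by (2).
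    The history thus fills the early spots in some order, followed by $g,g+1,\ldots,g+n$.
    \item
    For late $j$, we now have $\omega(\{j\})=\sum_{a=1}^gT(a,j)=0$.
    So each of the $n$ late spots shares its block with an early spot.
    As there are only $n$ early spots, $\mathcal{P}$ consists of $\{g\}$ and the pairs $\{i,g+\sigma(i)\}$, $i\in[n]$, for some $\sigma\in\mathfrak{S}_n$.
\end{enumerate}
Consequently,
\begin{equation*}
    [x^ny]\,Z=(-1)^n\sum_{\substack{\text{orders of the}\\ \text{early spots}}}\ \sum_{\sigma\in\mathfrak{S}_n}\ \prod_{i=1}^n\ \sum_{a=s_i}^{i}M_{\sigma(i),a}.
\end{equation*}
Choose an order of the early spots and a preference $a\in[s_i,i]$ for each early spot $i$, and list these preferences in the order of filling.
This produces each parking function of length $n$ exactly once.
Since $\PF_n$ is closed under rearrangement,
\begin{equation*}
    [x^ny]\,Z=(-1)^n\sum_{(a_1,\ldots,a_n)\in\PF_n}\ \sum_{\sigma\in\mathfrak{S}_n}\ \prod_{r=1}^nM_{\sigma(r),a_r}=(-1)^n\,n!\,\park(M).
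\end{equation*}
Lemma~\ref{lemma: park} completes the proof.
\end{proof}

\subsection{Random Arrival on a Two-way Street}
\label{sec: rsd line}

In the last reduction, the variables count spots.

\begin{theorem}
\label{theorem: rsd line}
In a two-way parking game with an arbitrary set $P\subseteq[m]$ of spots, let the cars arrive in a uniformly random order and follow the first-come rule.
It is \sharpP-hard to compute the probability that a given car takes a given spot, and \sharpP-hard to compute the expected displacement of a given car.
This holds even if there are as many spots as cars and no car is equidistant from two spots.
\end{theorem}
\begin{proof}
Let $A$ be an $n\times n$ $0$--$1$ matrix.
Take nonnegative integers $x_*$ and $x_{ki}$, for $(k,i)\in[n]^2$.
Order the pairs $(k,i)$ lexicographically and put
\begin{equation*}
    f(k,i)=\sum_{(k',i')\le(k,i)}x_{k'i'},\qquad h=f(n,n)+x_*,\qquad E=h+2,\qquad L=(n^2+1)E.
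\end{equation*}
Let $\theta(k,i)=L+2(n(k-1)+i)E$.
These numbers increase in steps of $2E$ along the lexicographic order.
We place cars and spots at the following integers, which can be translated into $[m]$ for some $m=O(n^2E)$.
\begin{itemize}
    \item For $k\in[n]$, the $k$th \emph{left spot} is at $-L-2n(k-1)E$.
    \item There are $h+1$ \emph{right spots}.
    For each $(k,i)$, they include the $x_{ki}$ integers just below $\theta(k,i)$.
    The rest are the $x_*+1$ integers just above $\theta(n,n)$.
    \item For $i\in[n]$, \emph{central car} $i$ has destination $iE$.
    \item There are $h+1$ \emph{fillers}, all with destination $L$.
\end{itemize}

All destinations lie between the left spots and the right spots, so each side fills from the inside out.
A filler is at distance less than $(2n^2+1)E<2L$ from every right spot, and at distance at least $2L$ from every left spot.
So it goes right whenever it can.
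Central car $i$ is equally far from the $k$th left spot and from the point $\theta(k,i)$.
This point is not a spot, and exactly $f(k,i)$ right spots lie below it.
So there are no ties, and when $k-1$ left spots and $t$ right spots are taken, central car $i$ goes left if and only if $t\ge f(k,i)$.

Let $\mathcal{E}$ be the event that the last car to arrive goes right.
On this event a right spot is always available, so no filler goes left and the central cars take all the left spots.
Conversely, if all central cars go left and the last car is a filler, then $\mathcal{E}$ occurs.
Outside $\mathcal{E}$, the last car takes the $n$th left spot.
Therefore
\begin{equation}
\label{eq: last spot}
    \sum_{i=1}^n\Pr[\text{central car $i$ takes the $n$th left spot}]=\Pr[\mathcal{E}]+\frac{n}{n+h+1}.
\end{equation}

Let $\sigma(k)$ be the $k$th central car to arrive, and let $t_k$ be the number of fillers before it.
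Then $\mathcal{E}$ occurs if and only if $t_n\le h$ and $t_k\ge f(k,\sigma(k))$ for all $k$.
For $0\le f_1\le\cdots\le f_k\le h$, let $W_k(f_1,\ldots,f_k;h)$ count the integer sequences $t_1\le\cdots\le t_k\le h$ with $t_j\ge f_j$ for all $j$.
We obtain
\begin{equation*}
    \Pr[\mathcal{E}]=\frac{(h+1)!}{(n+h+1)!}\,Z,
    \qquad\text{where}\qquad
    Z=\sum_{\sigma\in\mathfrak{S}_n}W_n\bigl(f(1,\sigma(1)),\ldots,f(n,\sigma(n));h\bigr).
\end{equation*}
So, by Equation~\eqref{eq: last spot}, an oracle for the probabilities computes $Z$.

Conditioning on $t_k$ gives $W_0=1$ and
\begin{equation*}
    W_k(f_1,\ldots,f_k;h)=\sum_{t=f_k}^{h}W_{k-1}(f_1,\ldots,f_{k-1};t).
\end{equation*}
By induction, $W_k$ is a polynomial of total degree at most $k$, a discrete analogue of the Gon\v{c}arov polynomials \citep[see][]{yan2015}.
The summation does not change the exponents of $f_1,\ldots,f_{k-1}$.
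Hence every monomial $f_1^{e_1}\cdots f_n^{e_n}h^{e}$ of $W_n$ satisfies
\begin{equation}
\label{eq: exponents}
    e_1+\cdots+e_j\le j\qquad\text{for all }j\in[n].
\end{equation}
The coefficient of $f_1\cdots f_{k-1}$ in $W_{k-1}$ does not involve $t$, by the degree bound, so the summation multiplies it by $h-f_k+1$.
Thus $f_1\cdots f_n$ has coefficient $(-1)^n$ in $W_n$.

It follows that $Z$ is a polynomial of degree at most $n$ in $x_*$ and the $x_{ki}$, and Lemma~\ref{lemma: negative} applies.
The change of variables to $h$ and the $f(k,i)$ is invertible over the integers.
Substitute
\begin{equation*}
    h=0\qquad\text{and}\qquad f(k,i)=z^{n+1-k}A_{ki}.
\end{equation*}
A monomial of $W_n$ now contributes only in $z$-degree $\sum_{j=1}^n(e_1+\cdots+e_j)$.
By Equation~\eqref{eq: exponents}, this degree equals $n(n+1)/2$ only for $f_1\cdots f_n$.
So the coefficient of $z^{n(n+1)/2}$ in $Z$ is $(-1)^n\per(A)$, which proves the first claim.

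For the second claim, double all coordinates, so that the distances from a car to any two spots differ by at least two.
Moving the $n$th left spot one unit to the left then changes no car's choices.
It raises the expected displacement of each car by the probability that the car takes this spot.
Hence expected displacements determine the left side of Equation~\eqref{eq: last spot}.
\end{proof}

\section{Conclusion}
\label{sec: conclusion}

For classical parking functions, fair cost shares and expected displacements are the same numbers.
Our results show that the cost shares remain easy to compute without this coincidence.
With deadlines, the reason is that overload is supermodular and a street has few connected sets of spots.
The algorithms compute the expected worth of a coalition under any independent participation probabilities, so they also give the Banzhaf value.

Several questions remain.
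The proof of Theorem~\ref{theorem: rsd line} encodes a matrix in the spacing of the spots.
Is expected displacement still hard on a two-way street when $P=[n]$?
We have also treated deadlines and two-way travel separately, and we do not know the complexity of the Shapley value when a car pays its distance from a destination in the interior of its window.
Finally, Equation~\eqref{eq: second recursion} relies on cancellation.
It would be interesting to count the feasible sets of cars with deadlines in polynomial time by a recursion with only positive terms.

\end{document}
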